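# Sharp lower bounds for stochastic diagonal estimation with entrywise error bars

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive diagonal estimator of Han, Li and Zhu rests on a query count with leading term $2\log(n/\delta)/\log(1+\varepsilon^2/\sigma^2)$, where $\sigma$ is the off-diagonal Frobenius norm. We show that this count, constant included, is the worst-case cost of computing simultaneous entrywise error bars of Euclidean size $\varepsilon$ and failure probability $\delta$ when $\sigma$ is unknown. The result holds as $n\to\infty$ with $\varepsilon/\sigma=n^{\pm o(1)}$ and $\log(1/\delta)\le n^{o(1)}$. The lower bound covers all adaptive matrix-vector algorithms, even on positive definite matrices. For each fixed number $m\ge2$ of queries and each per-entry confidence level, we also find the exact minimax mean-square width as $n\to\infty$. Finally, on general matrices with $\varepsilon/\sigma$ and $\delta$ fixed, query vectors with i.i.d. non-Gaussian entries of mean zero and finite fourth moment, such as Rademacher vectors, have strictly larger asymptotic worst-case cost.

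## 1. Introduction

For a matrix $B\in\mathbb R^{n\times n}$ available only through matrix-vector products, the estimator of Bekas et al. [3] is

$$\Big[\sum_{t=1}^m x_t\odot Bx_t\Big]\oslash\Big[\sum_{t=1}^m x_t\odot x_t\Big]\approx\operatorname{diag}(B),\tag{1.1}$$

where the $x_t$ are random query vectors and $\odot,\oslash$ act entrywise. Diagonal entries such as leverage scores, network centralities and triangle counts are interpreted one at a time, so it is useful to have an error bar for each. The error in entry $i$ is governed by $\sigma_i^2=\sum_{j\ne i}B_{ij}^2$, which is rarely known. We write $\|B_{\rm off}\|_F^2=\sum_i\sigma_i^2$.

Baston and Nakatsukasa [2], Hallman et al. [9], and Dharangutte and Musco [6] proved a priori bounds for (1.1). Projection was used to reduce its variance in [2, 7]. Han, Li and Zhu [10, Theorem 2.4] showed that, if $\|B_{\rm off}\|_F=\sigma$, then

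$$g(\sigma)=1+\frac{2\log\big(\sqrt{2/\pi}\;n\sigma/(\varepsilon\delta)\big)}{\log(1+\varepsilon^2/\sigma^2)}\tag{1.2}$$

Gaussian queries give Euclidean error at most $\varepsilon$ with probability $1-\delta$. Their proof gives more: it encloses all entries in intervals whose half-widths $\varepsilon\sigma_i/\sigma$ have Euclidean norm $\varepsilon$. Following [14], their algorithm estimates $\sigma$ as it runs, and it uses (1.2) to choose a projection rank and a stopping time. They propose adaptive algorithms based on Rademacher or other vectors as a direction for further work.

For lower bounds, Amsel et al. [1] proved that Euclidean error $\varepsilon$ requires $\Omega(\sigma^2/\varepsilon^2)$ adaptive queries. Liaw et al. [13] adapted that argument to the maximum norm. Both results concern point estimates and hold up to constant factors.

*Contributions.* We determine how far (1.2) can be improved when the algorithm must report its intervals. Let $w$ be the vector of half-widths and let $\rho=\varepsilon/\sigma$.

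1. Fix $m\ge2$ queries and coverage $1-\alpha$ per entry. As $n\to\infty$, the best constant in $\mathbb E\|w\|^2\le\kappa\|B_{\rm off}\|_F^2$ tends to $t^2/m$. Here $t$ is the two-sided Student quantile with $m-1$ degrees of freedom (Theorem 2.4).

2. Simultaneous error bars with $\|w\|\le\varepsilon$ cost $(1+o(1))g(\sigma)$ queries in the worst case (Theorems 3.1 and 3.2), provided that
$$n\to\infty,\qquad |\log\rho|=o(\log n),\qquad \log(1/\delta)\le n^{o(1)}.\tag{1.3}$$

3. Fix $\rho$ and $\delta$, and let the query entries be i.i.d. with mean zero, variance one and finite fourth moment. On general matrices, every non-Gaussian law has a strictly worse leading constant (Theorem 4.1).

The first two lower bounds allow arbitrary adaptive queries, including projection and Krylov methods, and use symmetric positive definite (SPD) matrices. The requirement of error bars is essential. For the Euclidean guarantee alone, with $\sigma$ known, the factor $\log n$ is unnecessary [6].

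*Organization.* Section 2 constructs the hard matrices and treats a fixed number of queries. Section 3 treats adaptive stopping. Section 4 compares query distributions, and Section 5 concludes.

## 2. Error bars from a fixed number of queries

An algorithm is a measurable randomized procedure in exact arithmetic. Each query may depend on earlier responses and on a random seed. The output consists of intervals $K_i=[c_i-w_i,c_i+w_i]$ for $1\le i\le n$.

We collect the queries as the columns of $X\in\mathbb R^{n\times m}$ and the responses as the columns of $Y$. Their rows, written as column vectors, are $a_i,b_i\in\mathbb R^m$. Throughout, $\nu=m-1\ge1$, $T_\nu$ is a Student variable with $\nu$ degrees of freedom, and $\|\cdot\|$ is the Euclidean or spectral norm.

### 2.1. Preliminary Analysis

Entry $i$ of (1.1) and its normalized residual are

$$c_i=\frac{a_i^Tb_i}{\|a_i\|^2},\qquad v_i=\frac{\|b_i-c_ia_i\|}{\|a_i\|}.\tag{2.1}$$

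The following lemma is the classical $t$-test for a regression slope. Related distributional calculations appear in [2, 9], and Student intervals for the trace are discussed in [12].

**Lemma 2.1.** *Let the $a_i$ be independent, nonzero and rotationally invariant. For every matrix $B$ and every $\beta>0$,*
$$\mathbb P\{|c_i-B_{ii}|>\beta v_i\}\le\mathbb P\{|T_\nu|>\beta\sqrt\nu\}.$$
*Moreover,*
$$m^{-1}(1+\beta^2)^{-\nu/2}\le\mathbb P\{|T_\nu|>\beta\sqrt\nu\}\le(1+\beta^2)^{-\nu/2}.\tag{2.2}$$

*Proof.* The vector $z=b_i-B_{ii}a_i=\sum_{j\ne i}B_{ij}a_j$ is independent of $a_i$. If $z=0$, the estimate is exact. Otherwise $|c_i-B_{ii}|/v_i=|\cot\theta|$, where $\theta$ is the angle between $z$ and $a_i$, and $\sqrt\nu\cot\theta$ has the law of $T_\nu$.

Put $x=(1+\beta^2)^{-1}$. Since $\sin^2\theta$ has the $\mathrm{Beta}(\nu/2,1/2)$ law, the probability in (2.2), divided by $x^{\nu/2}$, equals
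$$\frac1{\mathrm B(\nu/2,1/2)}\int_0^1y^{\nu/2-1}(1-xy)^{-1/2}\,dy.$$
This increases from $2/(\nu\,\mathrm B(\nu/2,1/2))\ge1/m$ at $x=0$ to $1$ at $x=1$. ∎

An adaptive algorithm could try to beat these intervals in two ways. It could feed responses back as queries to cancel the off-diagonal part. It could also use symmetry to learn about one row from the others. Lemmas 2.2 and 2.3 rule out these two possibilities for a suitable random matrix.

### 2.2. Theoretical Analysis

In this subsection $n\to\infty$ and $2\le m\le n^{o(1)}$. Inequalities are asserted for large $n$, and all error terms are uniform over algorithms. By orthogonalizing and adding unused queries, we may assume $X^TX=I_m$.

**The hard matrices**

Take any $\Lambda\to\infty$ with $\Lambda=n^{o(1)}$, and put
$$N=\lfloor n^{1/30}\rfloor,\qquad r=N^4,\qquad \log R=\sqrt{\log\Lambda\cdot\log n}.$$
Then $R=n^{o(1)}$ and $\log\Lambda=o(\log R)$.

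Let $J_0\in\mathbb R^{r\times r}$ be diagonal, with entries $1/N,2/N,\dots,(N-1)/N$ followed by $r-N+1$ copies of $1/N$. Let $\mathcal L$ be the set of symmetric matrices $L$ with $\|L-J_0^{-1}\|_F\le N^{-2}$. For $L\in\mathcal L$, the matrix $J=L^{-1}$ satisfies

$$0\prec J\preceq I,\qquad\|J-J_0\|\le N^{-2},\qquad\|J\|_F=(1+o(1))N.\tag{2.3}$$

The gradient of $\log\det L$ is $J$. Hence $(\det L)^m$ varies on $\mathcal L$ by a factor of at most $e^{O(m/N)}=1+o(1)$.

Draw the following independently:

- $d_1,\dots,d_n$, uniform on $[2,n^3]$;
- $s_1,\dots,s_n$, with density proportional to $s^{-3}$ on $[1,R]$;
- a standard Gaussian matrix $G\in\mathbb R^{n\times r}$;
- $L$, with density proportional to $(\det L)^{-m}$ on $\mathcal L$;
- $\Delta$, uniform on the Frobenius unit ball of symmetric $n\times n$ matrices.

With $D=\operatorname{diag}(d_j)$, $S=\operatorname{diag}(s_j)$ and $F=SG$, define the SPD matrix

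$$A=D+FJF^T+\Delta.\tag{2.4}$$

Write $f_j$ for the rows of $F$, and put $V=n\,\mathbb Es_1^2\in[n,nR^2]$. Independence of the rows gives $\mathbb E\|F^TF-VI\|_F^2\le3nR^4r^2=o(V^2)$. Also $\|A_{\rm off}\|_F\le\|F\|^2\|J\|_F+1$. Therefore

$$\mathbb E\|A_{\rm off}\|_F^2\le(1+o(1))V^2N^2,\qquad \mathbb P\{\|A_{\rm off}\|_F\le(1+o(1))VN\}\to1.\tag{2.5}$$

Since $R\sqrt r=o(N^3)$, Gaussian concentration shows that, with probability at least $1-e^{-N}$,

$$\|f_j\|\le N^3/2\quad\text{and hence}\quad|A_{jj}-d_j|\le N^6\qquad\text{for all }j.\tag{2.6}$$

To *widen* the error bars means to add $N^6$ to every $w_j$. This increases $\|w\|$ by at most $n^{0.7}$. On the event (2.6), it turns an interval containing $A_{jj}$ into one containing $d_j$.

**The precision available to adaptive queries**

Put $W=JF^TX$, so that $Y=DX+FW+\Delta X$. Define
$$p_i=a_i^T(W^TW)^{-1}a_i,$$
with $p_i=\infty$ if $W^TW$ is singular. The ratio $p_i/s_i^2$ will measure the precision with which $d_i$ is observed.

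The next proof uses Gaussian conditioning as in [4], and a reduction to block Krylov spaces in the spirit of [5].

**Lemma 2.2.** *There is a deterministic $p_*=(1+o(1))m/N^2$ such that, for every algorithm, the event $\mathcal H=\{\sum_is_i^2p_i\le p_*\}$ has probability at least $1-N^{-1/2}$.*

*Proof.* Condition on the seed and on $D,S,L,\Delta$. Write $SX=UM$ by Gram–Schmidt, where $U$ has orthonormal columns $u_t$. Put $h_t=G^Tu_t$ and $H=[h_1,\dots,h_m]$. Then $W=JHM$.

At step $t$, reveal $h_t$ and then $GJh_t$. These determine the response. Let $\Pi_t$ be the orthogonal projector onto $\operatorname{span}\{Jh_k:k<t\}$. All earlier observations are linear measurements of $G$, so $(I-\Pi_t)h_t$ has conditional law $\mathcal N(0,I-\Pi_t)$.

Add an auxiliary $\mathcal N(0,\Pi_t)$ vector to $(I-\Pi_t)h_t$, and call the sum $\xi_t$. The $\xi_t$ are independent standard Gaussian vectors, and $h_t-\xi_t\in\operatorname{span}\{Jh_k:k<t\}$. By induction, for every $y\in\mathbb R^m$ there are polynomials $q_k$ with

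$$JHy=\sum_{k=1}^mJq_k(J)\xi_k,\qquad\deg q_k<m,\quad q_k(0)=y_k.\tag{2.7}$$

For $\deg q<m$, write $\|q\|_J=\|Jq(J)\|_F$ and $\|q\|_\infty=\max_{[0,1]}|q|$. Markov's polynomial inequality states that $\|q'\|_\infty\le2m^2\|q\|_\infty$. Thus $|q|\ge\|q\|_\infty/2$ on a subinterval of $[0,1]$ of length $1/(4m^2)$. By (2.3), its right half contains at least $N/(16m^2)$ eigenvalues of $J$, each at least $1/(8m^2)$. Consequently

$$\|q\|_\infty\le64m^3N^{-1/2}\|q\|_J.\tag{2.8}$$

The $r-N+1$ smallest eigenvalues of $J$ are at most $2/N$, and their squares sum to $(1+o(1))N^2$. At these eigenvalues, $q$ differs from $q(0)$ by at most $4m^2\|q\|_\infty/N$. With (2.8), this gives

$$(1-o(1))N|q(0)|\le\|q\|_J+4m^2\|q\|_\infty\le(1+o(1))\|q\|_J.\tag{2.9}$$

Let $P_1,\dots,P_m$ be an orthonormal basis of these polynomials for $\|\cdot\|_J$. The Gram matrix $\Gamma$ of the $m^2$ vectors $JP_l(J)\xi_k$ has mean $I$. By (2.8), each of its entries has variance at most
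$$2\|J^2P_l(J)P_{l'}(J)\|_F^2\le2\|P_l\|_\infty^2\le2^{13}m^6/N.$$
Hence $\mathbb P\{\|\Gamma-I\|_F>N^{-1/8}\}\le2^{13}m^{10}N^{-3/4}\le N^{-1/2}$.

Outside this event, (2.7) and (2.9) give, simultaneously for all $y$,
$$\|JHy\|^2\ge(1-N^{-1/8})\sum_k\|q_k\|_J^2\ge(1-o(1))N^2\|y\|^2.$$
Thus $W^TW\succeq(1-o(1))N^2X^TS^2X$. The identity $\sum_is_i^2p_i=\operatorname{tr}\big((W^TW)^{-1}X^TS^2X\big)$ completes the proof. ∎

**The conditional law of one diagonal entry**

We now select a random row $i$ with weight $s_i^2$. Define a probability measure $\mathbb P^*$ by
$$\mathbb E^*Z_i=V^{-1}\sum_{j=1}^n\mathbb E[s_j^2Z_j].$$
Under $\mathbb P^*$, the index $i$ is uniform and $\log s_i$ is uniform on $[0,\log R]$. The other independent ingredients keep their laws.

Put $\bar p=\Lambda p_*/V$, which is at most $1/n$. Lemma 2.2 gives $\mathbb P^*(\mathcal H^c)\le R^2N^{-1/2}$ and $\mathbb E^*[p_i1_{\mathcal H}]\le p_*/V$. It follows that

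$$\mathbb P^*\{p_i>\bar p\}=o(1),\qquad\mathbb E^*[p_i1_{\{p_i\le\bar p\}}]\le(1+o(1))\frac m{VN^2}.\tag{2.10}$$

For a normal sample, a prior that is flat in the mean and in the logarithm of the scale gives a Student posterior [11]. The next lemma shows that this remains nearly true after adaptive queries to (2.4).

**Lemma 2.3.** *There are a σ-field $\mathcal F$, an event $\mathcal G\in\mathcal F$ and $\mathcal F$-measurable variables $\hat d,\hat s$ with the following properties under $\mathbb P^*$.*

*(a) The seed, $X$, $Y$, $i$, $p_i$ and all $d_j$ with $j\ne i$ are $\mathcal F$-measurable.*

*(b) On $\mathcal G$, we have $0<p_i\le\bar p$ and $\hat s>0$. Moreover, on $\mathcal G$ the law of*
$$\big(\nu\hat s^2/s_i^2,\ \sqrt{p_i}\,(\hat d-d_i)/\hat s\big)$$
*given $\mathcal F$ is within total variation distance $\Lambda^{-\nu/2}$ of a law with marginals $\chi^2_\nu$ and $T_\nu$.*

*(c) For any intervals determined by the seed and the responses,*
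$$\mathbb P^*\big(\{d_i\in K_i,\ w_i\le n\}\setminus\mathcal G\big)=o(1).$$

*Proof.* Condition on the seed and on $i$.

*Step 1: conditioning on the responses.* Given $(D,S,F,L)$, the matrix $A$ is uniform on the unit ball centered at $D+FJF^T$. Lebesgue measure on symmetric matrices is invariant under orthogonal conjugation. Rotate the queries to coordinate vectors one at a time and apply Fubini's theorem. This splits Lebesgue measure into a measure on transcripts $(X,Y)$ and Lebesgue measure on $\{A:AX=Y\}$.

The likelihood of a transcript is therefore $\ell(Y-DX-FW)$, where $\ell(Z)$ is the volume of $\{\Delta=\Delta^T:\|\Delta\|_F\le1,\ \Delta X=Z\}$.

For fixed $X$, write $F=XW^TL+F_\perp$ with $X^TF_\perp=0$. For fixed $L$, we have $dF=(\det L)^m\,dW\,dF_\perp$. This Jacobian cancels the density of $L$. Given $(X,Y,W)$, the law of $(D,S,F,L)$ on the linear space $\{F^TX=LW\}$ thus has Lebesgue density proportional to

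$$\ell(Y-DX-FW)\;s_i^2\prod_js_j^{-3-r}\exp\Big(-\frac{\|f_j\|^2}{2s_j^2}\Big),\tag{2.11}$$

restricted to $d_j\in[2,n^3]$, $s_j\in[1,R]$ and $L\in\mathcal L$.

*Step 2: translations that preserve the likelihood.* By (2.10), we may discard the event that $W$ is rank deficient. Put $p=p_i$ and $\phi=W(W^TW)^{-1}a_i$, so that $W^T\phi=a_i$ and $\|\phi\|^2=p$. For $u\in\mathbb R$ and $\psi\in\ker W^T$, consider

$$d_i\mapsto d_i+u,\qquad f_i\mapsto f_i-u\phi+\psi,\qquad L\mapsto L-u\phi\phi^T+\psi\phi^T+\phi\psi^T.\tag{2.12}$$

Both $F^TX$ and $LW$ change by $(\psi-u\phi)a_i^T$, and $DX+FW$ is unchanged. These translations, together with translations of $s_i$, form a linear space. Let $\mathcal F$ be generated by the seed, $i$, $(X,Y,W)$ and the coset of $(D,S,F,L)$ modulo that space. Then (a) holds.

If $p>0$, decompose $f_i$ orthogonally as
$$f_i=z\phi/\sqrt p+f^\circ+f^\perp,\qquad f^\circ\in\operatorname{range}(W)\cap\phi^\perp,\quad f^\perp\in\ker W^T.$$
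The quantities $\hat d=d_i+z/\sqrt p$ and $\hat s=\|f^\circ\|/\sqrt\nu$ are invariant under (2.12), so they are $\mathcal F$-measurable. By (2.11), the conditional density of $(z,f^\perp,s_i)$ is proportional to

$$s_i^{-1-r}\exp\Big(-\frac{z^2+\|f^\perp\|^2+\nu\hat s^2}{2s_i^2}\Big),\tag{2.13}$$

restricted by the constraints on $d_i$, $s_i$ and $L$.

For $\hat s>0$, call the unrestricted law (2.13) the *ideal law*. The pair $(z,f^\perp)$ has dimension $r-\nu$. Integrating it out shows that, under the ideal law, $\nu\hat s^2/s_i^2\sim\chi^2_\nu$ and $(z,f^\perp)/s_i$ is an independent standard Gaussian vector. In particular, $\sqrt p\,(\hat d-d_i)/\hat s=z/\hat s$ has the law of $T_\nu$.

*Step 3: the good event.* Let $\mathcal G_0\in\mathcal F$ be the event on which:

- $n^{-4}\le p\le\bar p$ and $\|f^\circ\|\le N^3/2$;
- every point of the coset with $\|f_i\|\le N^3$ has $d_i\in[2,n^3]$ and $L\in\mathcal L$.

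Put $\mathcal G=\mathcal G_0\cap\{\Lambda\le\hat s\le R/\Lambda\}$. On $\mathcal G$, all constraints hold whenever $s_i/\hat s\in[\Lambda^{-1},\Lambda]$ and $\|(z,f^\perp)\|\le N^3/2$. By chi-squared Chernoff bounds, the ideal probability of violating a constraint is at most
$$2(e/\Lambda^2)^{\nu/2}+e^{-N}\le\Lambda^{-\nu/2}.$$
This proves (b).

*Step 4: the exceptional events.* Let $\mathcal I$ be the event that $\|f_i\|\le N^3/2$, that $d_i$ is at least $n^{5/2}$ from the ends of its range, and that $L$ is at Frobenius distance at least $N^{-11}$ from the boundary of $\mathcal L$. The ball $\mathcal L$ has radius $N^{-2}$ and dimension at most $N^8$, and $L$ is nearly uniform on it. So the last condition fails with probability $O(1/N)$, and $\mathbb P^*(\mathcal I)\to1$.

Suppose that $\mathcal I$ holds and $n^{-4}\le p\le\bar p$. A translation (2.12) ending at $\|f_i\|\le N^3$ has $|u|\sqrt p\le2N^3$ and $\|\psi\|\le2N^3$. It changes $d_i$ by at most $2N^3n^2\le n^{5/2}$, and it changes $L$ by at most $6N^3n^{-1/2}\le N^{-11}$. Hence $\mathcal G_0$ holds.

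Suppose instead that $\mathcal I$ holds and $p<n^{-4}$, allowing $p=0$. Condition further, so that only $u$ in (2.12) varies. For $|u|\le n^{3/2}$, the constraints remain satisfied and (2.11) changes by a factor $1+o(1)$. The conditional density of $d_i$ at its realized value is therefore at most $n^{-3/2}$. Integrating over $K_i$ gives
$$\mathbb P^*\big(\mathcal I\cap\{p<n^{-4},\ d_i\in K_i,\ w_i\le n\}\big)\le2n^{-1/2}.$$

In view of (2.10), it remains to show that $\mathbb P^*(\mathcal G_0\setminus\mathcal G)=o(1)$. On $\mathcal G_0$, the conditional density of $x=\log s_i$ on $[0,\log R]$ is proportional to
$$h(x)=\exp(-\nu x-\nu\hat s^2e^{-2x}/2)$$
times a factor in $[1/2,1]$.

If $\hat s<\Lambda$, then $(\log h)'\le-1/2$ for $x\ge\log\Lambda+1$. Thus $s_i<\Lambda^2$ with conditional probability $1-O(\Lambda^{-1/2})$. If $\hat s>R/\Lambda$, then $(\log h)'\ge1/2$ for $x\le\log(R/\Lambda)-1$, and likewise $s_i>R/\Lambda^2$. Consequently
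$$(1-o(1))\,\mathbb P^*(\mathcal G_0\setminus\mathcal G)\le\mathbb P^*\{s_i\notin[\Lambda^2,R/\Lambda^2]\}=\frac{4\log\Lambda}{\log R}=o(1).$$
This proves (c). ∎

**The minimax width**

Let $\kappa_n(m,\alpha)$ be the infimum of the numbers $\kappa$ for which some algorithm with $m$ queries satisfies, on every SPD matrix $A\in\mathbb R^{n\times n}$,

$$\min_i\mathbb P\{A_{ii}\in K_i\}\ge1-\alpha,\qquad\mathbb E\|w\|^2\le\kappa\|A_{\rm off}\|_F^2.\tag{2.14}$$

**Theorem 2.4.** *Fix $m\ge2$ and $0<\alpha<1$, and define $t$ by $\mathbb P\{|T_{m-1}|>t\}=\alpha$. Then*
$$\lim_{n\to\infty}\kappa_n(m,\alpha)=\frac{t^2}m.$$
*For every $n$, a nonadaptive algorithm satisfies (2.14) with $\kappa=t^2/m$ on all real $n\times n$ matrices.*

*Proof.* For the upper bound, draw the rows $a_i$ independently and uniformly from the unit sphere. Use (2.1) with $w_i=tv_i/\sqrt\nu$. Lemma 2.1 gives the coverage. In the notation of its proof, $\mathbb Ev_i^2=\mathbb E\|z\|^2\,\mathbb E\sin^2\theta=\sigma_i^2\nu/m$, which gives the width.

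For the lower bound, suppose that (2.14) holds with a fixed $\kappa$ for infinitely many $n$. Run the algorithm on (2.4) with $\Lambda=\log n$, and widen its output. By (2.5) and (2.6),

$$\mathbb P^*\{d_i\in K_i\}\ge1-\alpha-o(1),\qquad\mathbb E^*\frac{w_i^2}{s_i^2}=\frac{\mathbb E\|w\|^2}V\le(\kappa+o(1))VN^2.\tag{2.15}$$

In particular, $\mathbb P^*\{w_i>n\}=O(R^2VN^2/n^2)=o(1)$.

Let $\gamma=w_i\sqrt{p_i}/\hat s$ on $\mathcal G$, and let $\gamma=0$ elsewhere. The function $\Phi(x)=\mathbb P\{|T_\nu|\le x\}$ is concave and strictly increasing on $[0,\infty)$. No interval of half-width $x$ has Student probability greater than $\Phi(x)$. Lemma 2.3 and Jensen's inequality therefore give
$$1-\alpha-o(1)\le\mathbb E^*\Phi(\gamma)\le\Phi(\mathbb E^*\gamma).$$
Hence $\mathbb E^*\gamma\ge t-o(1)$.

Lemma 2.3(b), applied to truncations of $\hat s^2/s_i^2$, gives $\mathbb E^*[\hat s^2/s_i^2\mid\mathcal F]\ge1-o(1)$ on $\mathcal G$. It follows that $\mathbb E^*[1_{\mathcal G}w_i^2/\hat s^2]\le(1+o(1))\mathbb E^*[w_i^2/s_i^2]$. By Cauchy–Schwarz, (2.10) and (2.15),
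$$t^2-o(1)\le\mathbb E^*\Big[1_{\mathcal G}\frac{w_i^2}{\hat s^2}\Big]\;\mathbb E^*[1_{\mathcal G}\,p_i]\le(\kappa+o(1))\,m.$$
Thus $\kappa\ge t^2/m$. ∎

With Gaussian queries and $m\ge3$, the same intervals give $\kappa=t^2/(m-2)$. Normalizing the rows of the query matrix replaces $m-2$ by $m$. Theorem 2.4 shows that no further dimension-independent improvement is possible.

## 3. Adaptive diagonal estimator with error bars

We now let the algorithm choose its number $\tau$ of queries. Call it an *$(\varepsilon,\delta)$-certifier* on a class of matrices if two conditions hold:

- whenever it stops, its error bars satisfy $\|w\|\le\varepsilon$;
- on every matrix in the class, it stops with some diagonal entry outside its interval with probability at most $\delta$.

The certifier is given no bound on the off-diagonal norm. Under (1.3), we have $g(\sigma)\to\infty$, $g(\sigma)=n^{o(1)}$ and

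$$g(\sigma)=(1+o(1))\frac{2\log(n/\delta)}{\log(1+\rho^2)}.\tag{3.1}$$

### 3.1. A sufficient number of query vectors

**Algorithm 3.1** (Gaussian queries with a Student stopping rule).

1. Query one standard Gaussian vector and set $m=1$.
2. Query another independent standard Gaussian vector and increase $m$ by one.
3. Compute $c_i$ and $v_i$ by (2.1). Set $w_i=\beta_mv_i$, where
$$\beta_m^2=\big(nm(m-1)/\delta\big)^{2/(m-1)}-1.$$
4. If $\|w\|\le\varepsilon$, return the intervals $c_i\pm w_i$. Otherwise go to step 2.

**Theorem 3.1.** *Algorithm 3.1 is an $(\varepsilon,\delta)$-certifier on $\mathbb R^{n\times n}$ for every $n$. Under (1.3) and for fixed $\eta>0$, it satisfies $\mathbb P\{\tau\le(1+\eta)g(\sigma)\}\to1$, uniformly over matrices with $\|B_{\rm off}\|_F\le\sigma$.*

*Proof.* By Lemma 2.1, interval $i$ fails at time $m$ with probability at most $\delta/(nm(m-1))$. These bounds sum to $\delta$ over $i$ and $m\ge2$.

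Take $m=\lfloor(1+\eta)g(\sigma)\rfloor$. By (3.1), $1+\beta_m^2=(1+\rho^2)^{(1+o(1))/(1+\eta)}$. Bernoulli's inequality then gives $\beta_m^2\le(1+o(1))\rho^2/(1+\eta)$.

Each $v_i^2$ has the law of $\sigma_i^2\chi^2_{m-1}/\chi^2_m$, with independent numerator and denominator. Hence $\mathbb E|v_i^2-\sigma_i^2|=O(\sigma_i^2/\sqrt m)$. By Markov's inequality, $\sum_iv_i^2\le(1+o(1))\sigma^2$ with probability $1-o(1)$. On this event $\|w\|\le\varepsilon$. ∎

### 3.2. A necessary number of query vectors

**Theorem 3.2.** *Assume (1.3) and fix $0<\eta<1$. For every $(\varepsilon,\delta)$-certifier on the SPD matrices, there is an SPD matrix $A$ with $\|A_{\rm off}\|_F\le\sigma$ on which*
$$\mathbb P\{\tau\le(1-\eta)g(\sigma)\}\le\delta+o(1).$$

*Proof.* Put $m=\lfloor(1-\eta)g(\sigma)\rfloor$ and $\Lambda=(1+\rho^2)\log n$. Fix $\theta>0$ with $(1+3\theta)^{-2}>1-\eta$, and put $\beta=(1+3\theta)\rho$. By rescaling, we may assume $\sigma=(1+\theta)VN$.

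Run the certifier on (2.4) for $m$ queries. If it has stopped, widen its intervals, so that $\|w\|\le(1+o(1))\varepsilon$. Otherwise set every $K_j=\mathbb R$. The set $\mathcal M=\{j:d_j\notin K_j\}$ satisfies

$$\mathbb P\{\mathcal M\ne\emptyset\}\le\delta+e^{-N}\le2\delta.\tag{3.2}$$

Let $\mathcal E=\{\tau\le m,\ \mathcal M=\emptyset\}$. We show that $\mathbb P(\mathcal E)\to0$. Suppose instead that it is bounded away from zero along a subsequence.

Since $\sum_js_j^2/V\to1$ in mean square, we have $\mathbb P^*(\mathcal E\cap\mathcal H)=\mathbb P(\mathcal E)+o(1)$. On $\mathcal H$, Cauchy–Schwarz gives $\sum_js_jw_j\sqrt{p_j}\le\|w\|\sqrt{p_*}$. Therefore
$$\mathbb E^*\Big[1_{\mathcal E\cap\mathcal H}\frac{w_i\sqrt{p_i}}{s_i}\Big]\le(1+\theta+o(1))\,\rho\sqrt m\;\mathbb P(\mathcal E).$$
By Markov's inequality, the event $\mathcal E\cap\{w_i\sqrt{p_i}/s_i\le(1+2\theta)\rho\sqrt m\}$ has $\mathbb P^*$-probability bounded away from zero.

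Next, $\mathbb P^*(\mathcal E\cap\{w_i>n\})=O(R^2\varepsilon^2/(Vn^2))=o(1)$. Lemma 2.3(c) then gives $\mathbb P^*(\mathcal E\setminus\mathcal G)=o(1)$. Since $\nu\to\infty$, part (b) gives $\hat s/s_i\to1$ in probability on $\mathcal G$. Hence, for some constant $c>0$, the event
$$\mathcal E'=\mathcal G\cap\{w_i\sqrt{p_i}/\hat s\le\beta\sqrt\nu\}\cap\{d_j\in K_j\text{ for all }j\ne i\}$$
satisfies $\mathbb P^*(\mathcal E')\ge c$.

By Lemma 2.3(a), $\mathcal E'$ belongs to $\mathcal F$. On this event, Lemma 2.3(b) and (2.2) give
$$\mathbb P^*\{d_i\notin K_i\mid\mathcal F\}\ge\frac{(1+\beta^2)^{-\nu/2}}m-\Lambda^{-\nu/2}\ge\frac{(1+\beta^2)^{-\nu/2}}{2m}.$$
The events $\{\mathcal M=\{j\}\}$ are disjoint. Using (3.2), we obtain
$$\frac{c\,(1+\beta^2)^{-\nu/2}}{2m}\le\mathbb P^*\{\mathcal M=\{i\}\}\le\frac{R^2}V\sum_j\mathbb P\{\mathcal M=\{j\}\}\le\frac{2R^2\delta}n.$$

Now $mR^2=n^{o(1)}$ and $\log(1+\beta^2)\le(1+3\theta)^2\log(1+\rho^2)$. Taking logarithms gives $\nu\ge(1-o(1))(1+3\theta)^{-2}g(\sigma)$, which contradicts the choice of $m$.

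Thus $\mathbb P(\mathcal E)\to0$, and (3.2) gives $\mathbb P\{\tau\le m\}\le\delta+o(1)$ on average over (2.4). By (2.5), $\|A_{\rm off}\|_F\le\sigma$ with probability $1-o(1)$. Some matrix therefore has both required properties. ∎

**Remark 3.3.** The method of [10] spends $2k$ products to construct an orthonormal $Q\in\mathbb R^{n\times k}$ and to compute $\operatorname{diag}(AQQ^T)$. It then samples $B=A(I-QQ^T)$. Using Algorithm 3.1 with fresh vectors for this second stage makes the method a certifier. Projection can still help greatly on particular matrices. However, Theorem 3.2 shows that no certifier can guarantee the cost $\min_{k\ge0}\{2k+(1-\eta)g(\|B_{\rm off}\|_F)\}$ on all matrices.

**Remark 3.4.** If the row norms $\sigma_i$ are supplied in advance, Hoeffding's inequality shows that $\lceil2\log(2n/\delta)/\rho^2\rceil$ Rademacher queries give simultaneous intervals with $w_i=\rho\sigma_i$; see [2]. For fixed $\rho$, this is asymptotically smaller than (3.1). The larger count is therefore a price of not knowing the row norms.

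## 4. Comparison with non-Gaussian query vectors

Let $\mu$ be a law with mean zero, variance one and finite fourth moment. Let $C_\mu(\rho)$ be the mutual information between $\omega\sim\mu$ and $\rho\omega+Z$, where $Z$ is an independent standard normal variable.

This function is positive and continuous for $\rho>0$, and $C_\mu(\rho)\sim\rho^2/2$ as $\rho\to0$ [8]. Since the normal law uniquely maximizes entropy at a given variance,

$$C_\mu(\rho)\le\tfrac12\log(1+\rho^2),\tag{4.1}$$

with equality only for Gaussian $\mu$. Thus (3.1) is $\log(n/\delta)$ divided by the capacity of a Gaussian channel. The next proof adapts the information-density converse of channel coding [15], with the rows of the query matrix as codewords.

**Theorem 4.1.** *Fix $\mu$ as above, $\rho=\varepsilon/\sigma>0$ and $0<\eta<1$. Consider any $(\varepsilon,\delta)$-certifier on $\mathbb R^{n\times n}$ whose query entries are i.i.d. with law $\mu$. As $n\to\infty$, there is a matrix $B$, not necessarily symmetric, with $\|B_{\rm off}\|_F\le\sigma$ on which*
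$$\mathbb P\Big\{\tau\le(1-\eta)\frac{\log n}{C_\mu(\rho)}\Big\}\le\delta+o(1).$$

*Proof.* Let $m=\lfloor(1-\eta)\log n/C_\mu(\rho)\rfloor$. By continuity, choose a constant $\beta>\rho$ with $mC_\mu(\beta)\le(1-\eta/2)\log n$. Fix $\gamma\in(\rho,\beta)$, and rescale so that $\varepsilon=\gamma\sqrt n$.

Let row $i$ of $B$ be
$$n^{-1/2}\xi_i+\zeta_i\beta(e_i-e_{j_i}),$$
with all ingredients independent. Here $\xi_i$ is standard Gaussian and $j_i$ is uniform among the indices other than $i$. The variable $\zeta_i$ equals each of $\pm1$ with probability $\pi_0=1/\log n$, and is zero otherwise. With probability $1-o(1)$,
$$\|B_{\rm off}\|_F\le(1+o(1))\sqrt n\le\sigma,\qquad\max_i|B_{ii}-\zeta_i\beta|\le n^{-1/4}.$$
Add $n^{-1/4}$ to every $w_i$. If $\tau\le m$, at least $cn$ intervals still have $w_i<\beta$, for a constant $c>0$. Each of these omits one of $\pm\beta$.

Reveal all $m$ queries and responses, and put $\Sigma=X^TX/n$. Since $\mathbb E\|\Sigma-I\|_F^2=O(m^2/n)$, we may discard the event that $\Sigma$ is singular. Let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. Given $(X,Y)$, the $\zeta_i$ are independent. For $\zeta=\pm1$,

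$$\mathbb P\{\zeta_i=\zeta\mid X,Y\}=\frac{\pi_0\ell_i^\zeta}{1-2\pi_0+\pi_0\ell_i^++\pi_0\ell_i^-},\qquad \ell_i^\zeta=\frac1{n-1}\sum_{j\ne i}\frac{\varphi_\Sigma(b_i-\zeta\beta(a_i-a_j))}{\varphi_\Sigma(b_i)}.\tag{4.2}$$

Choose $i$ uniformly, and condition on $\zeta_i=0$, which has probability $1-o(1)$. Each likelihood ratio $\ell_i^\zeta$ then has mean one. So the denominator of the posterior probability in (4.2) is at most $3$ with probability $1-o(1)$.

Fix $\zeta$ and put $z=\beta a_i-\zeta b_i$. Given $X$, this vector has density $\bar q(z)=n^{-1}\sum_j\varphi_\Sigma(z-\beta a_j)$, and
$$\ell_i^\zeta\ge\frac{\bar q(z)}{\varphi_\Sigma(b_i)}-\frac1n.$$
Let $q$ be the density of $m$ independent copies of $\beta\omega+Z$. Since $\mathbb E[q(z)/\bar q(z)\mid X]=1$, we have $\bar q(z)\ge q(z)/\log n$ with probability $1-o(1)$.

Because $\|\Sigma-I\|_F\to0$ in probability, $\varphi_\Sigma(b_i)/\varphi_I(b_i)\to1$ in probability. For the same reason, the law of $(a_i,b_i)$ is within $o(1)$ in total variation of $\mu^{\otimes m}\otimes\mathcal N(0,I)$. The law of large numbers now gives
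$$\frac1m\log\frac{\varphi_\Sigma(b_i)}{q(z)}\to C_\mu(\beta)\quad\text{in probability}.$$
Hence $\ell_i^\zeta\ge n^{-1+\eta/2-o(1)}$ with probability $1-o(1)$.

It follows that, with probability $1-o(1)$, both posterior probabilities in (4.2) exceed $n^{-1+\eta/4}$ for all but $o(n)$ rows. If also $\tau\le m$, the conditional probability that every $K_i$ contains $\zeta_i\beta$ is at most
$$(1-n^{-1+\eta/4})^{cn/2}=o(1).$$
On the other hand, the certifier stops with some $\zeta_i\beta\notin K_i$ with probability at most $\delta+o(1)$. Thus $\mathbb P\{\tau\le m\}\le\delta+o(1)$. Averaging over the matrices with $\|B_{\rm off}\|_F\le\sigma$ completes the proof. ∎

For fixed $\rho$ and $\delta$, Theorems 3.1 and 4.1 show that using $\mu$ multiplies the worst-case cost asymptotically by at least $\log(1+\rho^2)/(2C_\mu(\rho))$. By (4.1), this factor exceeds one for every non-Gaussian $\mu$, although it tends to one as $\rho\to0$.

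For Rademacher vectors, $C_\mu\le\log2$. The factor is then at least $\frac12\log_2(1+\rho^2)$, which is unbounded in $\rho$.

## 5. Conclusions

In the regime (1.3), the query count of Han, Li and Zhu is the worst-case cost of simultaneous entrywise error bars, including its dependence on $n$ and its leading constant. Adaptivity, symmetry and positive definiteness do not reduce it. For a fixed number of queries, Student intervals with row-normalized Gaussian queries are exactly minimax in the limit of large dimension. On general matrices with $\rho$ and $\delta$ fixed, Rademacher queries are asymptotically strictly more expensive for certification.

These lower bounds are asymptotic, and the error terms in their proofs decay slowly. They do not determine the best constants at moderate $n$, or the cost of stopping under a Euclidean guarantee without entrywise intervals.

## References

[1] N. Amsel, T. Chen, F. Duman Keles, D. Halikias, C. Musco and C. Musco, *Fixed-sparsity matrix approximation from matrix-vector products*, SIAM J. Matrix Anal. Appl. (2026); arXiv:2402.09379.

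[2] R. A. Baston and Y. Nakatsukasa, *Stochastic diagonal estimation: probabilistic bounds and an improved algorithm*, arXiv:2201.10684.

[3] C. Bekas, E. Kokiopoulou and Y. Saad, *An estimator for the diagonal of a matrix*, Appl. Numer. Math., 57 (2007).

[4] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, *The gradient complexity of linear regression*, COLT 2020.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, *Query lower bounds for log-concave sampling*, FOCS 2023.

[6] P. Dharangutte and C. Musco, *A tight analysis of Hutchinson's diagonal estimator*, SOSA 2023; arXiv:2208.03268.

[7] E. N. Epperly, J. A. Tropp and R. J. Webber, *XTrace: making the most of every sample in stochastic trace estimation*, SIAM J. Matrix Anal. Appl., 45 (2024).

[8] D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory, 51 (2005).

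[9] E. Hallman, I. C. F. Ipsen and A. K. Saibaba, *Monte Carlo methods for estimating the diagonal of a real symmetric matrix*, SIAM J. Matrix Anal. Appl., 44 (2023).

[10] Z. Han, W. Li and S. Zhu, *Stochastic diagonal estimation with adaptive parameter selection*, arXiv:2410.11613.

[11] H. Jeffreys, *Theory of Probability*, 3rd ed., Oxford University Press, 1961.

[12] A. Kireeva and J. A. Tropp, *Randomized matrix computations: themes and variations*, arXiv:2402.17873.

[13] C. Liaw, A. Mehta, G. Velegkas and F. Zhou, *Sketching language models for context attribution*, arXiv:2611.17313.

[14] D. Persson, A. Cortinovis and D. Kressner, *Improved variants of the Hutch++ algorithm for trace estimation*, SIAM J. Matrix Anal. Appl., 43 (2022).

[15] S. Verdú and T. S. Han, *A general formula for channel capacity*, IEEE Trans. Inform. Theory, 40 (1994).
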